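# Misspecified Hawkes Least Squares: A Short Pathwise Proof of the Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hawkes process can be fitted in closed form by least squares once its impulse response is expanded in a prescribed causal basis. Rong and Nair proved that the estimator is asymptotically normal, with an explicit covariance, even when the basis does not span the true response. We give a short proof of their theorem. One change in the order of integration and one Fourier identity show that the least-squares score differs from a martingale by a remainder bounded in $L^1$. The central limit theorem for stationary martingale differences then applies. We also recover their existence and strong convergence results. No assumption is added, and the basis need not be nonnegative or normalized.

**Keywords:** System identification, Hawkes processes, misspecification, martingale approximation.

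## 1. Introduction

Neural spikes, earthquakes and financial trades are often modelled by the Hawkes process [1], in which each event raises the rate of later events through an impulse response. Likelihood methods for estimating this response are classical [2]. If the response is expanded in a fixed basis, a least-squares (LS) contrast [3, 4] reduces identification to a linear system.

Three questions then arise. When is the system invertible? What does its solution converge to? What is the limiting law of the error, particularly if the true response lies outside the span of the basis? Rong and Nair [5] answer all three. Their main theorem is a central limit theorem (CLT) under misspecification, with an explicit covariance.

The difficulty is that the misspecified score is quadratic in the events and is not a martingale. Related results address different settings. Davis and Kresin [6] treat LS and other estimating equations for correctly specified models with compact memory. Poignard and Potiron [7] study a discretized regression with exponential kernels. The functional CLTs of [8, 9] concern event counts, and [10, 11] treat Whittle estimators, with misspecification allowed in [11]. The proof in [5] is the only one we know of for the present theorem.

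That proof expands the centered events in martingale increments, which produces a double stochastic integral whose kernel depends on the horizon. It removes the diagonal, replaces the kernel by its limit using the Burkholder–Davis–Gundy inequality, and converts the inner integral back to events. These stages need tail estimates for the Hawkes resolvent and for the kernels built from it.

Our proof works with the events throughout and has three steps.

1. Reordering an absolutely convergent integral puts every score into a common form, up to two boundary terms (Lemma 5).
2. A Fourier identity shows that, in this form, the LS score has the same kernel as an explicit martingale (Lemma 6).
3. The two can then differ only by boundary terms and a multiple of the event count. Both have mean zero, so the multiple is zero (Lemma 7).

A single moment bound (Lemma 2) controls all remainders. No double martingale integral, resolvent tail estimate or Lindeberg condition has to be handled.

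The theorems and the kernel $h$ in the covariance are due to [5], but no result of that paper is used. Approximating by a martingale up to stationary boundary terms is Gordin's method [12]. Lemma 5 is a continuous-time analogue of the Beveridge–Nelson decompositions of Phillips and Solo [13], applied here to the observed events rather than to the innovations. Lemma 6 is a calculation of Wiener–Hopf type.

Sections 2 and 3 collect notation and classical facts. Sections 4 and 5 treat existence and convergence of the estimator. Section 6 proves the CLTs, and Section 7 concludes. The appendices contain the remaining proofs.

## 2. Preliminaries

Let $N$ be a simple point process on $\mathbb R$. We write $N(F)=\int F\,dN$, with the same notation for other measures, and $N_T=N((0,T])$. The symbol $\int_0^T$ means integration over $(0,T]$. Predictability refers to the history of $N$ since $-\infty$. A *stationary functional* is a process whose value at $t$ is a fixed measurable function of $N$ shifted by $t$.

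For a bounded integrable Borel function $f$, put $\|f\|=\|f\|_1+\sup|f|$. Let $\mathcal K$ be the set of such real functions that vanish on $(-\infty,0]$, and let

$$\mathcal K_1=\Big\{f\in\mathcal K:\int_0^\infty t|f(t)|\,dt<\infty\Big\}.$$

We write $\star$ for convolution, $\langle f,g\rangle=\int fg$, and $\bar f(\omega)=\mathcal F[f](\omega)=\int e^{-i\omega t}f(t)\,dt$. Operations on vectors of kernels act componentwise, and $|\cdot|$ is the Euclidean norm.

For families of random vectors, we write

$$A_T\simeq B_T\quad\text{if}\quad\sup_{T>0}\mathrm E|A_T-B_T|<\infty .$$

This relation is transitive and is preserved by linear combinations. It implies that $(A_T-B_T)/\sqrt T\to0$ in probability. Convergence in distribution is denoted by $\Rightarrow$.

## 3. Hawkes Modelling

### 3.1 The Hawkes Intensity

From now on, $N$ is the stationary Hawkes process with intensity

$$\lambda_0(t)=c_0+\int\phi_0(t-u)\,dN_u, \tag{3.1}$$

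where $c_0>0$, $0\le\phi_0\in\mathcal K$ and $\Gamma=\int\phi_0<1$. Its mean rate is $\Lambda=c_0/(1-\Gamma)$. Define the centered measure, its total variation, and its filtered versions by

$$d\nu=dN-\Lambda\,dt,\qquad d|\nu|=dN+\Lambda\,dt,\qquad X_f(t)=\int f(t-u)\,\nu(du)\quad(f\in\mathcal K).$$

Each $X_f$ is a predictable stationary functional with mean zero. With $dM=dN-\lambda_0\,dt$ and $M_T=\int_0^TdM$, we have

$$\lambda_0=\Lambda+X_{\phi_0},\qquad dM=d\nu-X_{\phi_0}\,dt. \tag{3.2}$$

In expressions such as $\mathrm E[X_fX_g]$, all processes are evaluated at time $0$.

### 3.2 Key Lemmas

**Lemma 1. Classical properties.**

(a) *Clusters* [14]. The process $N$ is a superposition of clusters $x+Y_x$. The centers $x$ form a Poisson process of rate $c_0$, and the $Y_x$ are independent copies of a finite random set $Y$. Its size $S$ is the total progeny of a Galton–Watson tree with Poisson$(\Gamma)$ offspring, so all moments of $S$ are finite.

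(b) *Ergodicity* [15, Proposition 12.3.IX]. The process $N$ is mixing. In particular, the unit time shift is ergodic.

(c) *Spectrum* [1], [15, Section 8.2]. For $f,g\in\mathcal K$,

$$\mathrm E[X_fX_g]=\frac1{2\pi}\int\bar f(\omega)\bar g(-\omega)\bar C(\omega)\,d\omega,\qquad \bar C=\frac{\Lambda}{|1-\bar\phi_0|^2}.$$

(d) *Compensation* [16]. For predictable $F\ge0$, we have $\mathrm E\int F\,dN=\mathrm E\int F\lambda_0\,dt$. If $F$ is predictable and $\mathrm E\int_0^TF^2\lambda_0\,dt$ is finite for all $T$, then $\int_0^TF\,dM$ is a mean-zero martingale with that variance.

For each $t$, the integral defining $X_f(t)$ converges absolutely with probability one (w.p.1). By (d), it therefore does so at $|\nu|$-almost every $t$, w.p.1. We set $X_f=0$ elsewhere.

The next bound comes from the standard cluster calculation of moments; compare [17]. We need it only for $n\le3$.

**Lemma 2. Moment bound.** *For each $n\geq1$ there is $K_n<\infty$ such that, for all nonnegative bounded integrable functions $F_1,\dots,F_n$ on $\mathbb R$,*

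$$\mathrm E\prod_{i=1}^n|\nu|(F_i)\le K_n\|F_1\|_1\prod_{i=2}^n\|F_i\|.$$

*Proof.* The pairs $(x,Y_x)$ form a Poisson process. The moment formula for Poisson sums, which is the multivariate Mecke equation [18, Theorem 4.4] with coinciding points grouped, gives

$$\mathrm E\prod_{i=1}^nN(F_i)=\sum_\pi\prod_{B\in\pi}\Big(c_0\,\mathrm E\int\prod_{i\in B}\sum_{y\in Y}F_i(x+y)\,dx\Big).$$

Here $\pi$ ranges over the partitions of $\{1,\dots,n\}$. In a block $B$, keep the sum with index $k=\min B$ and bound each other sum by $S\sup F_i$. The factor for $B$ is then at most

$$c_0\,\mathrm E[S^{|B|}]\,\|F_k\|_1\prod_{i\in B\setminus\{k\}}\sup F_i .$$

This proves the bound for $N$. Expanding the product of the terms $|\nu|(F_i)=N(F_i)+\Lambda\|F_i\|_1$ gives it for $|\nu|$. $\square$

In particular, $\mathrm E[\lambda_0X_f^2]<\infty$ for every $f\in\mathcal K$, so $\int_0^TX_f\,dM$ is a square-integrable martingale.

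## 4. Least-Squares Identification

### 4.1 Observation and Basis

**A1. Observation.** The stationary process (3.1) is observed on $(0,T]$. Its positive event times are $t_1<t_2<\cdots$.

**A2. Identifiable basis.** The prescribed kernels $q=[q_1,\dots,q_P]^\top$ belong to $\mathcal K$. For some finite $t_0$, the functions $1,q_1,\dots,q_P$ are linearly independent in $L^1[0,t_0]$. Let $T_0$ be the infimum of such $t_0$.

In [5] it is also assumed that $q_j\ge0$ and $\int q_j=1$. We use neither condition.

### 4.2 The Least-Squares Formulation

Define the stationary and the observable regressors by

$$\chi(t)=\int q(t-u)\,dN_u,\qquad\tilde\chi(t)=\int_0^tq(t-u)\,dN_u,\qquad \xi=\begin{bmatrix}\chi\\1\end{bmatrix},\qquad\tilde\xi=\begin{bmatrix}\tilde\chi\\1\end{bmatrix}.$$

For $\theta=[\alpha^\top,c]^\top$, the candidate intensity is $\tilde\xi^\top\theta$. The LS contrast is $\theta^\top G_T\theta-2\theta^\top g_T$, where

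$$G_T=\frac1T\int_0^T\tilde\xi\tilde\xi^\top dt,\qquad g_T=\frac1T\int_0^T\tilde\xi\,dN .$$

### 4.3 Main Result I: The Least-Squares Estimator

**Theorem 1. Existence.** *Under A1 and A2, if $t_1<T-T_0$, then $G_T$ is positive definite. The contrast then has the unique minimizer $\hat\theta=G_T^{-1}g_T$.*

The proof is in Appendix A. The limit theorems do not depend on it. We set $\hat\theta=0$ when $G_T$ is singular.

## 5. Asymptotic Convergence

### 5.1 Kernel Conditions and Truncation

**A3. First moments.** The kernels $\phi_0,q_1,\dots,q_P$ belong to $\mathcal K_1$.

Under this condition, the unobserved past has a finite total effect.

**Lemma 3. Truncation.** *Under A1–A3, there is an integrable random variable $D$ such that, for all $T>0$,*

$$\Big|TG_T-\int_0^T\xi\xi^\top dt\Big|+\Big|Tg_T-\int_0^T\xi\,dN\Big|\le D .$$

The proof is in Appendix B.

### 5.2 Main Result II: Asymptotic Convergence

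Put $\mu=\Lambda\int q$, so that $\chi=\mu+X_q$. Define

$$R_*=\mathrm E[X_qX_q^\top],\qquad G_*=\mathrm E[\xi\xi^\top]=\begin{bmatrix}R_*+\mu\mu^\top&\mu\\\mu^\top&1\end{bmatrix}.$$

Since $\bar C\ge\Lambda/4$, Lemma 1(c), Parseval's identity and A2 give $x^\top R_*x\ge\frac\Lambda4\int(x^\top q)^2>0$ for $x\ne0$. Hence $R_*$ and $G_*$ are positive definite.

Define the pseudo-true parameter $\theta_*=[\alpha_*^\top,c_*]^\top$ by

$$\alpha_*=R_*^{-1}\mathrm E[X_qX_{\phi_0}],\qquad\phi_*=\alpha_*^\top q,\qquad\Gamma_*=\int\phi_*,\qquad c_*=\Lambda(1-\Gamma_*).$$

With $\Delta\phi=\phi_0-\phi_*$, these definitions give

$$\xi^\top\theta_*=\Lambda+X_{\phi_*},\qquad\lambda_0-\xi^\top\theta_*=X_{\Delta\phi},\qquad\mathrm E[X_qX_{\Delta\phi}]=0. \tag{5.1}$$

The model is *correctly specified* if $\phi_0=\alpha_0^\top q$ almost everywhere for some $\alpha_0$. In that case $\theta_*=\theta_0:=[\alpha_0^\top,c_0]^\top$.

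**Theorem 2. Strong convergence.** *Under A1–A3, $G_T\to G_*$ and $\hat\theta\to\theta_*$ w.p.1.*

*Proof.* Apply Birkhoff's theorem to the unit increments of the two integrals in Lemma 3. Splitting each entry of the integrands into positive and negative parts extends the limits to real $T$ by monotonicity. By Lemmas 3 and 1(d), $G_T\to G_*$ and $g_T\to\mathrm E[\xi\lambda_0]$ w.p.1. The latter limit equals $G_*\theta_*$ by (5.1). $\square$

## 6. Central Limit Theorems

### 6.1 Reduction to the Score

Whenever $G_T$ is invertible,

$$\sqrt T(\hat\theta-\theta_*)=G_T^{-1}\frac{V_T}{\sqrt T},\qquad V_T:=T(g_T-G_T\theta_*). \tag{6.1}$$

By Lemma 3 and (5.1), the score $V_T$ satisfies

$$V_T\simeq\int_0^T\begin{bmatrix}X_q+\mu\\1\end{bmatrix}(d\nu-X_{\phi_*}\,dt). \tag{6.2}$$

It therefore suffices to replace this integral by a martingale of the following kind.

**Lemma 4. Stationary martingale CLT.** *If $F$ is a vector-valued predictable stationary functional with $\mathrm E[\lambda_0|F|^2]<\infty$, then*

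$$\frac1{\sqrt T}\int_0^TF\,dM\Rightarrow\mathcal N\big(0,\mathrm E[\lambda_0FF^\top]\big).$$

*Proof.* The Billingsley–Ibragimov theorem [19] states that stationary ergodic square-integrable martingale differences $d_k$ satisfy $n^{-1/2}\sum_{k=1}^nd_k\Rightarrow\mathcal N(0,\mathrm E d_1^2)$. By Lemma 1(b,d), it applies to $d_k=\int_{k-1}^kx^\top F\,dM$ for each fixed $x$. The integral over $(\lfloor T\rfloor,T]$ has bounded variance. The Cramér–Wold device completes the proof. $\square$

### 6.2 Main Result III: CLT under Correct Specification

**Theorem 3. Correctly specified CLT.** *Under A1–A3 and correct specification,*

$$\sqrt T(\hat\theta-\theta_0)\Rightarrow\mathcal N(0,\Sigma_0^\theta),\qquad\Sigma_0^\theta=G_*^{-1}\mathrm E[\lambda_0\xi\xi^\top]G_*^{-1}>0.$$

*Proof.* By (3.2), relation (6.2) reads $V_T\simeq\int_0^T\xi\,dM$. Apply Lemma 4, Theorem 2 and Slutsky's theorem to (6.1). Finally, $\lambda_0\ge c_0$ gives $\Sigma_0^\theta\ge c_0G_*^{-1}$. $\square$

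The blocks of $\Sigma_0^\theta$ are given after Theorem 4.

### 6.3 Main Result IV: CLT under Misspecification

For $f,g\in\mathcal K$, define

$$(f\diamond g)(u)=\mathbf 1_{u>0}\int_0^\infty\big[f(t+u)g(t)+f(t)g(t+u)\big]\,dt .$$

This is the restriction to $u>0$ of the even function $f\star\check g+\check f\star g$, where $\check f(t)=f(-t)$. That function is integrable, bounded and continuous, because $f,g\in L^1\cap L^\infty$. Thus $f\diamond g$ belongs to $\mathcal K$ and is continuous on $(0,\infty)$. The transform of a real even function is twice the real part of the transform of its right half, so

$$\operatorname{Re}\mathcal F[f\diamond g](\omega)=\operatorname{Re}\big[\bar f(\omega)\bar g(-\omega)\big]. \tag{6.3}$$

The first step assigns the whole contribution of each pair of times to the later of the two.

**Lemma 5. Reordering.** *For $f\in\mathcal K$ and $g\in\mathcal K_1$,*

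$$\int_0^TX_g\,dt\simeq\Big(\int g\Big)\,\nu((0,T]), \tag{6.4}$$

$$\int_0^TX_fX_g\,dt\simeq\int_0^TX_{f\diamond g}\,d\nu+\langle f,g\rangle N_T . \tag{6.5}$$

Only $g$ needs a first moment. We will take $g=\phi_0$ and $g=\phi_*$, for which A3 supplies it.

As in [5], let $\zeta=\delta+\sum_{n\ge1}\phi_0^{\star n}$, where $\delta$ is the unit mass at $0$. This is a finite measure on $[0,\infty)$ with transform $1/(1-\bar\phi_0)$. Define

$$\tilde W=(q\star\zeta)\diamond(\Delta\phi\star\zeta),\qquad h=q+\tilde W-\tilde W\star\phi_0,\qquad\kappa=\frac{1-\Gamma_*}{1-\Gamma}. \tag{6.6}$$

Convolution with a finite measure on $[0,\infty)$ preserves $\mathcal K$, so each $h_j$ belongs to $\mathcal K$.

**Lemma 6. Kernel identity.** *The kernel $h$ satisfies*

$$h-h\diamond\phi_0=q-q\diamond\phi_* .$$

Lemmas 5 and 6 are proved in Appendix C. Together they identify the martingale.

**Lemma 7. Martingale representation of the score.** *Under A1–A3,*

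$$V_T\simeq\int_0^T\begin{bmatrix}X_h+\kappa\mu\\\kappa\end{bmatrix}dM .$$

*Proof.* Applying (6.4) first to $\phi_*$ and then to $\phi_0$ gives

$$\int_0^T(d\nu-X_{\phi_*}dt)\simeq(1-\Gamma_*)\,\nu((0,T])\simeq\kappa M_T . \tag{6.7}$$

Next, for $f\in\mathcal K$ and $g\in\mathcal K_1$, relation (6.5) gives

$$\int_0^TX_f\,(d\nu-X_g\,dt)\simeq\int_0^TX_{f-f\diamond g}\,d\nu-\langle f,g\rangle N_T .$$

Use this with $(f,g)=(q_j,\phi_*)$ and with $(f,g)=(h_j,\phi_0)$, and subtract. The integrals on the right cancel by Lemma 6. By (3.2), what remains is

$$\int_0^TX_{q_j}(d\nu-X_{\phi_*}dt)-\int_0^TX_{h_j}\,dM\simeq\gamma_jN_T, \tag{6.8}$$

where $\gamma_j=\langle h_j,\phi_0\rangle-\langle q_j,\phi_*\rangle$ is a constant.

The left side of (6.8) equals

$$\int_0^TX_{q_j-h_j}\,dM+\int_0^TX_{q_j}X_{\Delta\phi}\,dt,$$

which has mean zero by Lemma 1(d) and (5.1). Hence $\gamma_j\Lambda T$ is bounded in $T$, and so $\gamma_j=0$. Substituting (6.7) and (6.8) into (6.2) proves the lemma. $\square$

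To state the main theorem, put

$$\mu_h=\Lambda\int h,\qquad\chi_h(t)=\int h(t-u)\,dN_u=\mu_h+X_h(t),\qquad\xi_h=[\chi_h^\top,1]^\top .$$

**Theorem 4. Misspecified CLT.** *Under A1–A3, $\sqrt T(\hat\theta-\theta_*)\Rightarrow\mathcal N(0,\Sigma_*^\theta)$, where*

$$\Sigma_*^\theta=H\,\mathrm E[\lambda_0\xi_h\xi_h^\top]\,H^\top=\begin{bmatrix}\Sigma_*^\alpha&-\Sigma_*^\alpha\mu+\kappa\alpha_h\\-\mu^\top\Sigma_*^\alpha+\kappa\alpha_h^\top&\sigma_*^c\end{bmatrix}$$

*and*

$$\begin{aligned}
H&=\begin{bmatrix}R_*^{-1}&-R_*^{-1}\mu_h\\-\mu^\top R_*^{-1}&\mu^\top R_*^{-1}\mu_h+\kappa\end{bmatrix},\\
\Sigma_*^\alpha&=R_*^{-1}\Sigma_*R_*^{-1},\qquad\Sigma_*=\mathrm E[\lambda_0(\chi_h-\mu_h)(\chi_h-\mu_h)^\top],\\
\sigma_*^c&=\mu^\top\Sigma_*^\alpha\mu+\Lambda\kappa^2-2\kappa\mu^\top\alpha_h,\\
\alpha_h&=R_*^{-1}R_*^{(h,0)},\qquad R_*^{(h,0)}=\mathrm E[X_hX_{\phi_0}]=\frac1{2\pi}\int\bar h(\omega)\bar\phi_0(-\omega)\bar C(\omega)\,d\omega .
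\end{aligned}$$

*Proof.* By Lemma 2, the integrand in Lemma 7 satisfies the hypothesis of Lemma 4. Equation (6.1), Theorem 2 and Slutsky's theorem then give a centered normal limit with covariance $\mathrm E[\lambda_0ZZ^\top]$, where

$$Z=G_*^{-1}\begin{bmatrix}X_h+\kappa\mu\\\kappa\end{bmatrix}=\begin{bmatrix}R_*^{-1}X_h\\\kappa-\mu^\top R_*^{-1}X_h\end{bmatrix}=H\xi_h .$$

The middle equality is checked by multiplying by $G_*$, and the last uses $X_h=\chi_h-\mu_h$. The block form follows from

$$\mathrm E\lambda_0=\Lambda,\qquad\mathrm E[\lambda_0X_h]=R_*\alpha_h,\qquad\mathrm E[\lambda_0X_hX_h^\top]=\Sigma_* .$$

The spectral formula is Lemma 1(c). $\square$

Under correct specification, $h=q$, $\kappa=1$, $H=G_*^{-1}$ and $\alpha_h=\alpha_0$. The block formula then describes $\Sigma_0^\theta$. In that case $\Sigma_*\ge c_0R_*>0$, and the last diagonal entry is $\mu^\top\Sigma_*^\alpha\mu+\Lambda(1-2\Gamma)$.

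**Remark 1. Agreement with the original statement.** For unit-mass kernels, $\mu=\Lambda\mathbf 1_P$, and the block formula is exactly that of [5, Main Result IV]. The lower-left block of $H$ is printed there as $-\mu_h^\top R_*^{-1}$. This is a misprint: both the display preceding that theorem and its block formula correspond to $-\mu^\top R_*^{-1}$. Our definitions of $\mu_h$ and $\xi_h$ are likewise the ones that the block formula requires.

**Remark 2. A shorter covariance formula.** At $\omega=0$, equation (6.3) says that $\int f\diamond g=\int f\int g$. Integrating Lemma 6 therefore gives $\mu_h=\kappa\mu$, a quantity evaluated by numerical integration in [5]. Consequently,

$$\Sigma_*^\theta=G_*^{-1}\,\mathrm E\left[\lambda_0\begin{bmatrix}\chi_h\\\kappa\end{bmatrix}\begin{bmatrix}\chi_h\\\kappa\end{bmatrix}^\top\right]G_*^{-1}.$$

Thus misspecification changes the covariance of Theorem 3 only by replacing $(q,1)$ with $(h,\kappa)$ in the middle factor.

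## 7. Conclusions and Future Work

The misspecified Hawkes LS score and an explicit martingale reduce to the same quadratic form in the events, up to terms bounded in $L^1$. This gives the CLT of Rong and Nair, with its full covariance formula, from Fubini's theorem, a Fourier identity and the stationary martingale CLT.

Assumption A3 enters only through the truncation error in Lemma 3 and the boundary terms in Lemma 5. An extension to heavier tails would have to refine those two estimates. Multivariate processes are another natural direction.

## Appendix A. Proofs for Section 4

*Proof of Theorem 1.* Suppose that $\theta^\top G_T\theta=0$, and put $f=\alpha^\top q$. Then

$$c+\sum_{r\ge1}f(t-t_r)=0\quad\text{for almost every }t\in(0,T).$$

The sum vanishes on $(0,t_1)$, so $c=0$.

Suppose that $\alpha\ne0$, and let $s$ be the largest number such that $f=0$ almost everywhere on $(-\infty,s)$. By A2, $0\le s\le T_0$. The interval $(t_1+s,\min\{t_2+s,T\})$ is therefore nonempty. On it, every term with $r\ge2$ vanishes almost everywhere, and hence so does $f(t-t_1)$. This contradicts the maximality of $s$. Thus $\theta=0$, and $G_T$ is positive definite. $\square$

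## Appendix B. Proofs for Section 5

*Proof of Lemma 3.* The inequality holds with

$$D=\int_0^\infty|\xi-\tilde\xi|\,\big(dN+(|\xi|+|\tilde\xi|)\,dt\big).$$

By Lemma 1(d),

$$\mathrm ED=\int_0^\infty\mathrm E\Big[|\xi(t)-\tilde\xi(t)|\,\big(\lambda_0(t)+|\xi(t)|+|\tilde\xi(t)|\big)\Big]dt .$$

Put $p=|q|\in\mathcal K_1$. The two factors satisfy

$$\begin{aligned}
|\xi(t)-\tilde\xi(t)|&\le N\big(p(t-\cdot)\mathbf 1_{(-\infty,0]}\big),\\
\lambda_0(t)+|\xi(t)|+|\tilde\xi(t)|&\le c_0+2+N\big((\phi_0+2p)(t-\cdot)\big).
\end{aligned}$$

By Lemma 2, their expected product is at most $K\int_t^\infty p$, with $K$ independent of $t$. Hence $\mathrm ED\le K\int_0^\infty u\,p(u)\,du<\infty$. $\square$

## Appendix C. Proofs for Section 6

*Proof of Lemma 5.* For real numbers $m<t$, we have $\mathbf 1_{m\le s<t}=\mathbf 1_{m\le s}-\mathbf 1_{t\le s}$. Taking $s=0$ and $s=T$ gives

$$\mathbf 1_{0<t\le T}=\mathbf 1_{0<m\le T}+\mathbf 1_{m\le0<t}-\mathbf 1_{m\le T<t}. \tag{C.1}$$

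To prove (6.5), take $m=\max\{u,v\}$ and integrate (C.1), path by path, against

$$f(t-u)\,g(t-v)\,\nu(du)\,\nu(dv)\,dt .$$

The integrand vanishes unless $m<t$.

We first check absolute convergence. Let $U_s$ be the integral over $\{m\le s<t\}$. By Lemma 2, the corresponding absolute integral has expectation at most

$$\begin{aligned}
&\int_s^\infty\mathrm E\Big[|\nu|\big(|g(t-\cdot)|\mathbf 1_{(-\infty,s]}\big)\;|\nu|\big(|f(t-\cdot)|\big)\Big]dt\\
&\qquad\le K_2\|f\|\int_s^\infty\!\!\int_{t-s}^\infty|g(r)|\,dr\,dt=K_2\|f\|\int_0^\infty r|g(r)|\,dr .
\end{aligned} \tag{C.2}$$

This bound is finite and independent of $s$. Over $\{0<t\le T\}$, the absolute integral has expectation at most $K_2T\|f\|\|g\|_1$. By (C.1), the integral over $\{0<m\le T\}$ also converges absolutely w.p.1. Fubini's theorem therefore applies to all four terms.

The left side of (C.1) integrates to $\int_0^TX_fX_g\,dt$. Over $\{0<m\le T\}$, integrate in $t$ first. The regions $v<u$ and $u<v$ produce the two terms of $f\diamond g$, and together they contribute $\int_0^TX_{f\diamond g}\,d\nu$. On the diagonal $u=v$, the $t$-integral is $\langle f,g\rangle$. The atoms of $\nu$ are the events, each of mass one, so the diagonal contributes $\langle f,g\rangle N_T$. We obtain the exact identity

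$$\int_0^TX_fX_g\,dt=\int_0^TX_{f\diamond g}\,d\nu+\langle f,g\rangle N_T+U_0-U_T .$$

Together with (C.2), this proves (6.5).

For (6.4), take $m=v$ and integrate (C.1) against $g(t-v)\,\nu(dv)\,dt$. The first term on the right gives $(\int g)\,\nu((0,T])$. Each boundary term has expected absolute value at most $2\Lambda\int_0^\infty r|g(r)|\,dr$. $\square$

*Proof of Lemma 6.* Put $k=h-q$, so that $\bar k=(1-\bar\phi_0)\mathcal F[\tilde W]$. The claim is equivalent to

$$k-k\diamond\phi_0=q\diamond\Delta\phi . \tag{C.3}$$

By (6.3), (6.6) and $\bar\zeta=1/(1-\bar\phi_0)$,

$$\begin{aligned}
\operatorname{Re}\mathcal F[k-k\diamond\phi_0](\omega)
&=\operatorname{Re}\big[\bar k(\omega)(1-\bar\phi_0(-\omega))\big]\\
&=|1-\bar\phi_0(\omega)|^2\operatorname{Re}\mathcal F[\tilde W](\omega)\\
&=\operatorname{Re}\big[\bar q(\omega)\,\mathcal F[\Delta\phi](-\omega)\big]\\
&=\operatorname{Re}\mathcal F[q\diamond\Delta\phi](\omega).
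\end{aligned}$$

For $f\in\mathcal K$, the function $2\operatorname{Re}\bar f$ is the transform of $f(|\cdot|)$, so it determines $f$ almost everywhere. Thus (C.3) holds almost everywhere. Both sides are continuous on $(0,\infty)$ and vanish elsewhere, so it holds everywhere. $\square$

## References

[1] A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58:83–90, 1971.

[2] Y. Ogata. The asymptotic behaviour of maximum likelihood estimators for stationary point processes. *Ann. Inst. Statist. Math.*, 30:243–261, 1978.

[3] P. Reynaud-Bouret and S. Schbath. Adaptive estimation for Hawkes processes; application to genome analysis. *Ann. Statist.*, 38:2781–2822, 2010.

[4] N. R. Hansen, P. Reynaud-Bouret and V. Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, 21:83–143, 2015.

[5] X. Rong and G. N. Nair. Hawkes identification with a prescribed causal basis: closed-form estimators and asymptotics. arXiv:2602.20795, 2026.

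[6] L. Davis and C. Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.

[7] B. Poignard and Y. Potiron. Parametric estimation of Hawkes processes based on ordinary least squares. arXiv:2609.03696, 2026.

[8] E. Bacry, S. Delattre, M. Hoffmann and J.-F. Muzy. Some limit theorems for Hawkes processes and application to financial statistics. *Stochastic Process. Appl.*, 123:2475–2499, 2013.

[9] Z. Cheng and H. Wang. Functional central limit theorems for multivariate nonlinear Hawkes processes. arXiv:2612.27784, 2026.

[10] Y. Tang, C. Kresin, B. Baeumer and T. Wang. Spectral analysis of multivariate stationary Hawkes processes. arXiv:2604.10376, 2026.

[11] J. Yang and Y. Guan. Fourier analysis of spatial point processes. arXiv:2401.06403, 2024.

[12] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 10:1174–1176, 1969.

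[13] P. C. B. Phillips and V. Solo. Asymptotics for linear processes. *Ann. Statist.*, 20:971–1001, 1992.

[14] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 11:493–503, 1974.

[15] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*, Vols. I and II, 2nd ed. Springer, 2003 and 2008.

[16] P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[17] S. Jovanović, J. Hertz and S. Rotter. Cumulants of Hawkes point processes. *Phys. Rev. E*, 91:042802, 2015.

[18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.*, 12:788–792, 1961.
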